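# Finding Relevant Variables of Monotone Concepts from Uniform Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $(1-\varepsilon)$-dominator is a set of variables from which the target can be predicted with accuracy $1-\varepsilon$. Guijarro, Tarui and Tsukiji showed how to find one when only $r$ of the $n$ variables are relevant. We determine how many uniform random examples it takes to find a dominator of size at most $r$ for a monotone target. Suppose that $r\to\infty$, $r^6\le n\le 2^r$ and $\ln(1/\varepsilon)=o(\sqrt r)$. For $\varepsilon\le 1/6$ the answer is $(1+o(1))\,r^2\ln(n/r)/(2\varepsilon^2)$. In this case $o(r/\varepsilon+r\ln n)$ membership queries do not lower even the leading constant, although $O(r/\varepsilon+r\ln n)$ of them make examples unnecessary. For all $\varepsilon<1/2$ the answer is $\Theta\big(r^2\ln n/\min\{\ln\frac1{1-2\varepsilon},\ln r\}^2\big)$. Both bounds are attained by ranking the variables by estimated influence. The second rests on a new inequality: for monotone functions, a Kahn–Kalai–Linial bound holds outside any set of variables that explains little of the variance.

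## 1 Introduction : Terminology and Results

A common way to select variables is to rank them by their correlation with the label and keep the best ones. This ignores all interaction between variables, so one might expect an exhaustive search, or a few experiments, to need far less data. We show that for monotone targets under the uniform distribution neither helps in the worst case, over a wide range of parameters.

We work in the setting of Guijarro, Tarui and Tsukiji [6]. The class $\mathrm{Rel}(r,n)$ consists of the functions $f:\{0,1\}^n\to\{0,1\}$ with at most $r$ relevant variables. Random instances are always uniform. The influence $\mathrm{Inf}(x)$ is the probability that flipping $x$ changes $f$. We put $F=2f-1$. If $f$ is monotone, then $\mathrm{Inf}(x)=\mathrm E[F\cdot(2x-1)]$.

**Definition 1.** *For a set $V$ of variables and an assignment $a$ to $V$, let $F_a$ be the restriction of $F$ by $a$, and let $\mu(a)=\mathrm E[F_a]$. The* advantage *of $V$ is $\mathrm{adv}(V)=\mathrm E_a|\mu(a)|$.*

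The best predictor on $V$ has accuracy $(1+\mathrm{adv}(V))/2$. Thus $V$ is a $(1-\varepsilon)$-dominator in the sense of [6] exactly when $\mathrm{adv}(V)\ge 1-2\varepsilon$. Adding a variable never lowers the advantage, and adding an irrelevant one leaves it unchanged.

**Definition 2.** *An $(m,q)$-learner draws at most $m$ random examples, asks at most $q$ adaptive membership queries, and outputs at most $r$ variables. It may be randomized and has unlimited time. It* succeeds *if its output is a $(1-\varepsilon)$-dominator.*

All four algorithms of [6] respect this limit on the output. Throughout, $0<\varepsilon<1/2$ and
$$\gamma=1-2\varepsilon,\qquad L=\ln(1/\gamma),\qquad \Lambda=\ln(n/r).$$
Our main lower bounds concern sequences of parameters with
$$r\to\infty,\qquad n/r\to\infty,\qquad \ln(r\Lambda/\varepsilon)=o(\gamma\sqrt r).\tag{1}$$
We prove the following for monotone targets.

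- Lemma 6 of [6] says that the influences outside a non-dominator sum to more than $2\varepsilon$. If each of them is small, the sum is in fact $\Omega(L)$, which is unbounded as $\varepsilon\to1/2$ (Theorem 1 and Corollary 1).
- Under (1), for $\varepsilon\le1/6$, the number of examples has a sharp threshold at $r^2\Lambda/(2\varepsilon^2)$ (Theorems 2 and 3).
- Under (1), for all $\varepsilon$, it is $\Theta(r^2\Lambda/L^2)$ (Theorems 2 and 4). This lower bound and the previous one allow $o(r/\varepsilon+r\Lambda)$ membership queries.
- For $r^6\le n\le2^r$ and no queries, finding even one relevant variable of a balanced target takes $\Omega(r^2\ln n/\ln^2r)$ examples (Theorem 5).

To our knowledge, the best earlier bounds for monotone targets were $O(r^2\varepsilon^{-2}\log n)$ examples, from estimating every influence, and a counting lower bound of order $\log\binom nr$.

For arbitrary targets and distributions, Beretta, Harms and Koch [2] showed that the optimal number of examples is $\Theta\big(\varepsilon^{-1}\big(\sqrt{2^r\log\binom nr}+\log\binom nr\big)\big)$. Their hard targets are not monotone. Their upper bound is $O(\varepsilon^{-1}r\log n)$ once $\log n\ge 2^r$, so a quadratic lower bound needs some limit on $n$ such as (1).

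The next lemma shows that our allowance of queries is the best possible when $n\ge r^{1+\Omega(1)}$. It is the procedure MsrDist of [6] with a single counter, and the analysis is standard (compare [4, Section 3]).

**Lemma 1.** *Some $(0,O(r/\varepsilon+r\log n))$-learner succeeds with probability at least $0.99$ on every target in $\mathrm{Rel}(r,n)$.*

*Proof.* Start with $V=\emptyset$ and repeat the following trial $\lceil100r/\varepsilon\rceil$ times. Query a uniform instance, and the instance obtained from it by zeroing the variables outside $V$. If the answers differ, binary search finds a new relevant variable, which we add to $V$.

While $V$ is not a dominator, a trial adds a variable with probability greater than $\varepsilon$. At most $r$ variables are ever added. So $V$ becomes a dominator after at most $r/\varepsilon$ trials on average, and Markov's inequality applies. ∎

## 2 Relativizing the Kahn–Kalai–Linial Inequality

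This section bounds the influence left outside a set $V$. Write
$$D(V)=\sum_{x\notin V}\mathrm{Inf}(x),\qquad \tau(V)=\max_{x\notin V}\mathrm{Inf}(x),\qquad u=1-\mathrm E[\mu^2].$$
Thus $\mathrm{Var}(\mu)$ is the part of the variance of $F$ that $V$ explains, and $u$ is the rest. Applying the Poincaré inequality to each $F_a$ gives $D(V)\ge u\ge1-\mathrm{adv}(V)$, which proves the following.

**Lemma 2 ([6, Lemma 6]).** *If $V$ is not a $(1-\varepsilon)$-dominator, then $D(V)>2\varepsilon$.*

For $V=\emptyset$, the theorem of Kahn, Kalai and Linial [8] gains a logarithmic factor. We use it in the following form.

**Lemma 3 (Talagrand [14]).** *There is an absolute constant $c_0>0$ such that every nonconstant $\pm1$-valued function $G$ on the cube, with largest influence $v$, has total influence at least $c_0\mathrm{Var}(G)\ln(1/v)$.*

This gain does not relativize in general. Let $k$ address variables select one of $2^k$ other variables as the output, and let $V$ be the address. Then $\mathrm{adv}(V)=0$ and $\tau(V)=2^{-k}$, yet $D(V)=1$. Every restriction has an influential variable, but that variable changes with the restriction.

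In a monotone function, such changes force $\mu$ to change too. For $x\notin V$, let $v_x(a)$ be the influence of $x$ on $F_a$. The way the next proof uses Harris's inequality follows Newman [11].

**Lemma 4.** *If $f$ is monotone, then $\sum_{x\notin V}\mathrm{Var}(v_x^3)\le9\,\mathrm{Var}(\mu)$.*

*Proof.* We have $v_x(a)=\mathrm E[F_a\cdot(2x-1)]$, so Bessel's inequality gives
$$\sum_{x\notin V}v_x(a)^2\le1-\mu(a)^2.\tag{2}$$
Let $a\le a'$ coordinatewise. Then $F_{a'}-F_a\ge0$, and hence $|v_x(a')-v_x(a)|\le\mu(a')-\mu(a)$. Since $|v'^3-v^3|\le\frac32|v'-v|(v'^2+v^2)$, we get from (2) that
$$\sum_{x\notin V}|v_x(a')^3-v_x(a)^3|\le3(\mu(a')-\mu(a)).$$
Choose signs $\zeta_x\in\{-1,1\}$ and put $\psi=\sum_{x\notin V}\zeta_xv_x^3$. Both $3\mu+\psi$ and $3\mu-\psi$ are then nondecreasing. By Harris's inequality [7], nondecreasing functions of independent bits have nonnegative covariance. Therefore
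$$0\le\mathrm{Cov}(3\mu+\psi,3\mu-\psi)=9\,\mathrm{Var}(\mu)-\mathrm{Var}(\psi).$$
The average of $\mathrm{Var}(\psi)$ over independent uniform signs is $\sum_x\mathrm{Var}(v_x^3)$. ∎

**Theorem 1.** *For every monotone $f$ and every set $V$ with $u>0$,*
$$D(V)\ \ge\ \frac{c_0}{6}\,u\,\ln\frac1{\tau(V)+9\,\mathrm{Var}(\mu)/u}.$$

*Proof.* We have $\mathrm E[v_x^3]\le\mathrm E[v_x]=\mathrm{Inf}(x)\le\tau(V)$, and (2) gives $\sum_x\mathrm E[v_x^3]\le u$. Put $v(a)=\max_{x\notin V}v_x(a)$. By Lemma 4,
$$\mathrm E[v^6]\le\sum_x\mathrm{Var}(v_x^3)+\sum_x\mathrm E[v_x^3]^2\le9\,\mathrm{Var}(\mu)+\tau(V)u.$$
Let $\sigma(a)=\mathrm{Var}(F_a)$, so that $\sigma\le1$ and $\mathrm E[\sigma]=u$. Apply Lemma 3 to each nonconstant $F_a$, and then Jensen's inequality under the density $\sigma/u$. This gives
$$D(V)\ge\frac{c_0}6\,\mathrm E\Big[\sigma\ln\frac1{v^6}\Big]\ge\frac{c_0}6\,u\ln\frac u{\mathrm E[\sigma v^6]}\ge\frac{c_0}6\,u\ln\frac u{\mathrm E[v^6]}.\qquad∎$$

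For $V=\emptyset$ this is the monotone case of Lemma 3, up to the constant.

**Corollary 1.** *Let $c_1=\min\{c_0/30,1/10\}$. If $f$ is monotone, $V$ is not a $(1-\varepsilon)$-dominator and $\tau(V)\le\sqrt\gamma$, then $D(V)\ge c_1L$.*

*Proof.* If $\gamma>10^{-4}$, then $L\le10(1-\gamma)$ by convexity, and Lemma 2 suffices. Otherwise use $\mathrm E[\mu^2]\le\mathrm{adv}(V)<\gamma$. It gives $u\ge0.9$ and
$$\tau(V)+9\,\mathrm{Var}(\mu)/u\le\sqrt\gamma+10\gamma\le\gamma^{1/4}.$$
Now apply Theorem 1. ∎

## 3 Ranking Variables by Influence

This section gives the upper bounds. The procedure MsrInf of [6] spends membership queries to measure influence. For monotone targets it is well known that correlations do the same job (see e.g. [10, 13]). The procedure below is therefore standard. What is new is its analysis through Corollary 1, and the matching lower bounds.

```
Procedure RnkInf
  Input: Integers n, r and m.
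  Output: A set of r variables.
  Draw m random examples (A_1, f(A_1)), ..., (A_m, f(A_m)).
  For each variable x Do
    Let c(x) be the average of (2 f(A_j) - 1)(2 x(A_j) - 1) over j.
  EndDo
  Output r variables with the largest values of c(x).
EndProc
```

**Theorem 2.** *Let $2\le r\le n$, $0<\delta<1$ and $B=\sqrt{2\ln(en/r)}+2\sqrt{2\ln(3/\delta)}+1$. RnkInf runs in $O(mn)$ time. It succeeds with probability at least $1-\delta$ on every monotone target in $\mathrm{Rel}(r,n)$ if either*

*(a) $m\ge r^2B^2/(4\varepsilon^2)$, or*

*(b) $m\ge C_0\,r^2B^2/\min\{L,\ln r\}^2$, where $C_0$ is an absolute constant.*

*For fixed $\delta$ and $n/r\to\infty$, the bound in (a) is $(1+o(1))\,r^2\Lambda/(2\varepsilon^2)$.*

*Proof.* Let $R$ be a set of exactly $r$ variables that contains the relevant ones, and put $t=\ln(3/\delta)$. Each of the following statements fails with probability at most $\delta/3$.

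(i) Every set $S$ of at most $r$ variables outside $R$ has $\sum_{x\in S}c(x)\le\sqrt{2r(r\ln(en/r)+t)/m}$. Indeed, $m\sum_{x\in S}c(x)$ is a sum of at most $mr$ independent uniform signs. Use Hoeffding's inequality and a union bound over at most $(en/r)^r$ sets.

(ii) $\sum_{x\in R}|c(x)-\mathrm{Inf}(x)|\le(1+\sqrt{2t})\,r/\sqrt m$. The left side has mean at most $r/\sqrt m$, and one example changes it by at most $2r/m$. Use McDiarmid's inequality.

(iii) Every $x$ has $|c(x)-\mathrm{Inf}(x)|\le\sqrt{2(\ln(2n)+t)/m}$, by Hoeffding's inequality. This bound is at most $2B\sqrt{r/m}$.

Assume all three. Let $V$ be the output and $d=rB/\sqrt m$. The choice of $V$ gives $\sum_{x\in R\setminus V}c(x)\le\sum_{x\in V\setminus R}c(x)$. So $D(V)\le d$ by (i) and (ii). Under (a) we have $d\le2\varepsilon$, and Lemma 2 shows that $V$ is a dominator.

For (b) we may assume $\gamma\ge r^{-1/2}$. Indeed, raising $\gamma$ to this value strengthens the goal and changes $\min\{L,\ln r\}$ by a factor of at most 2. For large $C_0$ we then have $d<c_1L$. Each variable in $R\setminus V$ is ranked below some irrelevant variable, so (iii) gives
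$$\tau(V)\le4d/\sqrt r\le L\gamma\le\sqrt\gamma .$$
By Corollary 1, $V$ is a dominator. ∎

## 4 Hiding Variables behind Random Scores

This section builds random monotone targets whose labels look noisy until the sample is very large. The construction descends from Talagrand's random DNF [15]. Kane [9] attached a random variable to each of its terms, and related functions give lower bounds for monotonicity testing [1, 5]. Our change of measure, which reveals all hidden variables but one, is a standard device in support recovery (see [12]).

We bound the probability of success averaged over the target. So we may assume that the learner is deterministic, first draws exactly $m$ examples $(A_j,\ell_j)$, and then asks exactly $q$ queries.

The construction has positive integer parameters $K,b,s$. Put
$$w=\lceil\log_2(rm^2K)\rceil,\qquad N=\lfloor n/r\rfloor .$$
We require $r/2\le s\le r-wb$. Reserve $wb$ *address variables* and $s$ disjoint *blocks* of $N$ further variables.

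**Lemma 5.** *There is a list of $K2^w$ monotone terms, each on $w$ address variables, such that the number $\kappa(A)$ of terms satisfied by $A$ obeys $\mathrm E(\kappa/K-1)^2\le1/K+e^{w/b}-1$.*

*Proof.* Split the address variables into $w$ groups of size $b$. Let each term independently take one uniform variable from each group. Every list has $\mathrm E[\kappa]=K$. Two random terms are both satisfied with probability $4^{-w}(1+1/b)^w$. Hence $\mathrm E[\kappa^2]\le K+K^2e^{w/b}$ for some list. ∎

Fix such a list, and let $C(A)$ be the set of indices of the terms that $A$ satisfies. A *score* is a nondecreasing function from $\{0,1\}^s$ to $\{0,1,2\}$.

**Definition 3.** *Let $\mathcal G$ be a distribution on scores. Independently choose a uniform variable $X_i$ from each block $i$, and a score $g_t\sim\mathcal G$ for each term $t$. Put $y(A)=(X_1(A),\dots,X_s(A))$. The target is defined by*
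$$f(A)=1\iff\kappa(A)>2K\ \text{ or }\ \sum_{t\in C(A)}g_t(y(A))\ge2 .$$

This function is monotone and lies in $\mathrm{Rel}(r,n)$. For $J\subseteq\{1,\dots,s\}$, let $\alpha(J)$ be the advantage of the address variables together with the $X_i$, $i\in J$. It depends only on the scores. If the learner outputs $V$ and $J_V=\{i:X_i\in V\}$, then $\mathrm{adv}(V)\le\alpha(J_V)$.

**Lemma 6.** *With probability at least $1-e^{-r}$, every $J$ has $\alpha(J)\le\mathrm E[\alpha(J)]+1/m$.*

*Proof.* One score affects a $2^{-w}$ fraction of the addresses, so it changes $\alpha(J)$ by at most $2^{-w}$. By McDiarmid's inequality, the bound fails for a given $J$ with probability at most $\exp(-2\cdot2^w/(m^2K))\le e^{-2r}$. There are at most $2^r$ sets $J$. ∎

It remains to show that $J_V$ is small. Let $P(\ell\mid\kappa,y)$ be the probability, over the scores, that an instance with the given $\kappa$ and $y$ has label $\ell$. In the *ideal experiment*, the $X_i$ and the instances are drawn as before, and the labels are drawn independently from $P$.

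Call a sample *separated* if the sets $C(A_j)$ are pairwise disjoint. This fails with probability at most $m^2K2^w4^{-w}\le1/r$. In a separated sample, different labels depend on different scores. So any event about the $X_i$ and the sample has real and ideal probabilities within $1/r$ of each other.

Let $P_i(\ell\mid\kappa,y)$ be the average of $P(\ell\mid\kappa,y)$ over the two values of $y_i$. Define
$$\rho_{ij}=\frac{P(\ell_j\mid\kappa(A_j),y(A_j))}{P_i(\ell_j\mid\kappa(A_j),y(A_j))},\qquad Q_i=\prod_{j=1}^m\rho_{ij}.$$
In the ideal experiment the factors of $Q_i$ are independent and identically distributed.

To compute the moments of one factor $\rho$, fix $\kappa$ and all bits of $y$ except $y_i$. Let $2\Delta$ be the change in $P(1\mid\kappa,y)$ when $y_i$ goes from 0 to 1, and put
$$\chi=\frac{\Delta^2}{P_i(0\mid\kappa,y)\,P_i(1\mid\kappa,y)},$$
with $\chi=0$ if $\Delta=0$. If the label is drawn from $P_i$, then $\rho-1=\pm\Delta/P_i(\ell\mid\kappa,y)$ has mean 0 and second moment $\chi$. Drawing it from $P$ instead multiplies the probabilities by $\rho$. Hence, in the ideal experiment,
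$$\mathrm E[\rho]=1+\chi,\qquad\text{and}\qquad\mathrm E[\ln\rho]=(\tfrac12+O(\xi))\chi\quad\text{if always }|\rho-1|\le\xi\le\tfrac12.\tag{3}$$

**Lemma 7.** *Let $U$ be a set of at most $h$ variables, determined by the sample and by the $X_l$ with $l\ne i$. For every $z>0$, in the ideal experiment, $\mathrm{Prob}\{X_i\in U\text{ and }Q_i\le z\}\le zh/N$.*

*Proof.* Draw the labels from $P_i$ instead. Then $X_i$ is independent of $U$, so it lies in $U$ with probability at most $h/N$. The likelihood ratio of the ideal experiment to this one is $Q_i$. ∎

We say that the construction is *hiding* if, for some fixed $\theta>0$, the ideal experiment has $\max_i\mathrm{Prob}\{Q_i>N^{1-\theta}\}=o(1)$.

Let $U_i$ be the part of the output $V$ in block $i$ if that part has size at most $\Lambda$, and let $U_i=\emptyset$ otherwise. At most $r/\Lambda$ blocks are of the second kind, so
$$\mathrm E|J_V|\le r/\Lambda+\sum_i\mathrm{Prob}\{X_i\in U_i\}.\tag{4}$$

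**Lemma 8.** *Assume (1). If the construction is hiding and $q=o(r\Lambda)$, then $\mathrm E|J_V|=o(r)$.*

*Proof.* Let $W_i$ consist of the sample and $X_1,\dots,X_{i-1}$. Let $H_i$ be the set of variables $x$ with $\mathrm{Prob}\{X_i=x\mid W_i\}>N^{-\theta/2}$ in the real experiment. Then $|H_i|\le N^{\theta/2}$. By Lemma 7 and the hiding property,
$$\mathrm{Prob}\{X_i\in H_i\}\le1/r+o(1)+N^{-\theta/2}=o(1).$$

Let $Z$ be the string of the $q$ answers, and let $I_i=I(X_i;Z\mid W_i)$ be the conditional mutual information. The chain rule gives $\sum_iI_i\le q\ln2$.

Consider the law with the same conditional marginals in which $X_i$ and $Z$ are independent given $W_i$. Since $W_i$ and $Z$ determine $U_i$, the event $X_i\in U_i\setminus H_i$ has probability at most $p=\Lambda N^{-\theta/2}$ under this law. The divergence of the real law from it is $I_i$. The data processing inequality therefore gives
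$$\mathrm{Prob}\{X_i\in U_i\setminus H_i\}\le\frac{I_i+\ln2}{\ln(1/p)}.$$
As $\ln(1/p)=\Omega(\Lambda)$, these probabilities sum to $O((q+r)/\Lambda)=o(r)$. Now use (4). ∎

## 5 Matching the Leading Constant

This section shows that Theorem 2(a) is asymptotically exact. We need labels that look like fair coins, and restrictions on which Lemma 2 loses nothing. So we make the restriction to each address either a constant or a single variable.

Assume (1) and $\varepsilon\le1/6$, and fix $0<\eta\le1/20$. Put
$$m=\lfloor(1-\eta)r^2\Lambda/(2\varepsilon^2)\rfloor,\qquad \varepsilon'=(1+\eta/4)\varepsilon .$$
Let $K\le r$ tend to infinity, and take $b=\lfloor\sqrt r\rfloor$ and $s=r-wb$. By (1) we have $w=o(\sqrt r)$. Hence $s=(1-o(1))r$, and Lemma 5 shows that $\kappa/K\to1$ in probability.

A Poisson variable of mean $1.15$ is 0, 1 or at least 2 with respective probabilities
$$\lambda_0=0.3166\ldots,\qquad\lambda_1=0.3641\ldots,\qquad\lambda_2=0.3192\ldots$$
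Put
$$\pi_1=\frac{1/2-\varepsilon'-\lambda_0}{\lambda_1},\qquad\pi_2=\frac{1/2-\varepsilon'-\lambda_2}{\lambda_1},\qquad\pi_*=\frac{2\varepsilon'}{\lambda_1}.$$
These numbers sum to 1. They satisfy $\pi_1,\pi_2\ge1/40$ and $\pi_*\le6\varepsilon$.

**Definition 4.** *In this section, a score from $\mathcal G$ is identically 0 with probability $1-1.15/K$. Otherwise it is the constant 1 with probability $\pi_1$, the constant 2 with probability $\pi_2$, and the function $1+y_i$ with probability $\pi_*/s$ for each $i$.*

**Lemma 9.** *We always have $|\rho_{ij}-1|\le120\varepsilon/s$, and the construction is hiding.*

*Proof.* If $\kappa>2K$, then $\rho=1$. Otherwise let $p_0,p_1,p_2$ be the probabilities that none, exactly one, or at least two of $\kappa$ scores are nonzero. Let $\bar y$ be the fraction of ones in $y$. Then
$$P(1\mid\kappa,y)=p_2+p_1(\pi_2+\pi_*\bar y),\qquad P(0\mid\kappa,y)=p_0+p_1(\pi_1+\pi_*(1-\bar y)).$$
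Both are at least $p_1/40$, while $\Delta=p_1\pi_*/(2s)$. This proves the first claim, and also that $\chi\le(120\varepsilon/s)^2$.

For a random instance, $p_l\to\lambda_l$ and $\bar y\to1/2$ in probability. Hence $P_i(1\mid\kappa,y)\to1/2$ and $\Delta s/\varepsilon'\to1$ in probability. By bounded convergence, $\mathrm E[\chi]=(4+o(1))\varepsilon'^2/s^2$. Now (3) gives
$$\mathrm E[\ln Q_i]=(1+o(1))(1-\eta)(1+\eta/4)^2\Lambda\le(1-\eta/2+o(1))\Lambda .$$
The variance of $\ln Q_i$ is $O(m\varepsilon^2/s^2)=O(\Lambda)$. Since $\ln N=\Lambda-o(1)$ and $\Lambda\to\infty$, Chebyshev's inequality gives the hiding property with $\theta=\eta/4$. ∎

Lemma 8 charges one bit for each query. For small $\varepsilon$ we can allow more queries, because few of them meet a score that depends on a hidden variable.

**Lemma 10.** *If $K^2q=o(r/\varepsilon)$, then $\mathrm E|J_V|=o(r)$.*

*Proof.* Fix $i$, and consider only separated samples. A query $A$ with $\kappa(A)>2K$ has answer 1 and opens nothing. Any other query $A$ *spoils* each example $j$ with $\kappa(A_j)\le2K$ and $C(A_j)\cap C(A)\ne\emptyset$. It *opens* the terms of $C(A)$, and the terms of $C(A_j)$ for every example $j$ that it spoils.

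In all, at most $2Kq$ examples are spoiled and at most $4K^2q$ terms are opened. We open the terms one at a time, and *abort* if we meet the score $1+y_i$.

We first bound the probability of an abort. Condition on all the $X_l$, the sample and the scores opened so far. These determine the next new term $t$ to be opened. Condition also on all scores other than $g_t$. Then $g_t$ has its prior law, restricted to be consistent with at most one label $\ell_j$. Consistency depends only on the value $g_t(y(A_j))$. So if $1+y_i$ is consistent, then so is one of the constants 1 and 2. The conditional probability that $g_t=1+y_i$ is thus at most $40\pi_*/s$. The run aborts with probability $O(K^2q\varepsilon/s)=o(1)$.

Now consider a second experiment. Each label $\ell_j$ is computed with $y_i(A_j)$ replaced by a fresh fair bit, and queries are handled as before. Until the run aborts, neither the labels nor the answers depend on $X_i$. So in this experiment, the probability that there is no abort and $X_i\in U_i$ is at most $\Lambda/N$.

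The record of a run without abort lists all the $X_l$, the sample and the opened scores. In either experiment, its probability is the prior probability of the $X_l$, the instances and the opened scores, times one factor for each label. For a spoiled example the two factors agree, since its scores are all open and none depends on $y_i$. For any other example, either the label is forced by $\kappa>2K$ or none of its terms is open. In both cases the ratio of the factors is $\rho_{ij}$.

By Lemma 9, the likelihood ratio of the record is therefore at most
$$Q_i\,(1-120\varepsilon/s)^{-2Kq}\le2Q_i$$
for large $r$. Unseparated samples, aborts and the event $Q_i>N^{1-\theta}$ together have probability $o(1)$. Hence $\mathrm{Prob}\{X_i\in U_i\}\le o(1)+2\Lambda N^{-\theta}=o(1)$, uniformly in $i$. Now use (4). ∎

**Theorem 3.** *Assume (1) and $\varepsilon\le1/6$, and fix $\eta>0$. Let*
$$m\le(1-\eta)\frac{r^2\Lambda}{2\varepsilon^2}\qquad\text{and}\qquad q=o(r/\varepsilon+r\Lambda).$$
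*Then every $(m,q)$-learner has success probability $o(1)$ on some monotone target in $\mathrm{Rel}(r,n)$.*

*Proof.* We may assume that $\eta\le1/20$ and that $m$ is as large as allowed. By splitting the sequence of parameters in two, we may also assume that $q=o(r\Lambda)$ or $q=o(r/\varepsilon)$. In the first case take $K=r$ and use Lemmas 8 and 9. In the second case let $K$ grow so slowly that $K^2q=o(r/\varepsilon)$, and use Lemma 10. Either way, $|J_V|\le\eta s/8$ with probability $1-o(1)$.

Fix $J$ with $|J|\le\eta s/8$. Suppose that an address has $\kappa\le2K$ and exactly one nonzero score, and that this score is $1+y_i$ with $i\notin J$. On this address $f=X_i$, so it contributes nothing to $\alpha(J)$. Over the address and the scores, this event has probability at least $(1-o(1))\lambda_1\pi_*(1-\eta/8)$. Therefore
$$\mathrm E[\alpha(J)]\le1-2\varepsilon\,(1+\eta/10-o(1)).$$
Since $1/m=o(\varepsilon)$, Lemma 6 shows that, with probability $1-o(1)$, all such $J$ have $\alpha(J)<1-2\varepsilon$. So the average success probability is $o(1)$. ∎

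For example, let $n=r^{10}$ and $\varepsilon=1/\ln^2r$. The $r\log n$ queries that the economical algorithms of [6] spend are then $o(r/\varepsilon)$. No learner with that budget can save a constant fraction of the examples that RnkInf needs with no queries at all.

## 6 Bounding the Cost of Weak Dominators

This section shows that the gain from Theorem 1 is the best possible, whatever the algorithm. We replace the single variables of Section 5 by random DNFs of width $k$. Blum, Burch and Langford [3] used random monotone DNFs to limit weak learning of monotone functions. Here they serve to hide the variables.

Let $k$ divide $s$, and split the $s$ positions of $y$ into $k$ equal groups. A *random $k$-term* is the conjunction of one uniform position from each group. Let $Y(y)$ be the probability that $y$ satisfies it. This is the product, over the groups, of the fraction of ones. For uniform $y$,
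$$\mathrm E[2^kY]=1,\qquad\mathrm{Var}(2^kY)=(1+k/s)^k-1.\tag{5}$$

**Lemma 11.** *Suppose that, for each $\kappa$, the function $y\mapsto P(0\mid\kappa,y)$ is $0$, or $(1-Y(y))^\kappa$, or $e^{-KY(y)}$ for a real $K>0$. If $s/k\to\infty$ and $m\le s^2\ln N/(512k^2)$, then in the ideal experiment*
$$\mathrm{Prob}\{Q_i>N^{1/2}\}\le N^{-1/4}+m\,e^{-\Omega(s/k)}.$$

*Proof.* Call $y$ *typical* if the other positions in the group of $i$ hold between $s/(4k)$ and $3s/(4k)$ ones. This does not depend on $y_i$, and it fails with probability $e^{-\Omega(s/k)}$.

Fix a typical $y$. Let $Y_0,Y_1$ be the values of $Y$ for $y_i=0,1$, and let $G_0,G_1$ be those of $P(0\mid\kappa,y)$. Then $Y_0\le3/4$ and $Y_1-Y_0\le4(k/s)Y_0$. If $G_0\in\{0,1\}$, then $\Delta=0$. Otherwise the mean value theorem gives, in both remaining cases,
$$G_0-G_1\le16(k/s)\,G_0\ln(1/G_0).$$
Also $P_i(0\mid\kappa,y)\ge G_0/2$ and $P_i(1\mid\kappa,y)\ge1-G_0$. Since $G\ln^2(1/G)\le(1-G)^2$ on $(0,1)$, we obtain $\chi\le128k^2/s^2$.

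By (3), the expectation of $Q_i$ times the indicator that all examples are typical is at most $(1+128k^2/s^2)^m\le N^{1/4}$. Apply Markov's inequality. ∎

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Assume (1), and let $m\le cr^2\Lambda/L^2$ and $q=o(r/\varepsilon+r\Lambda)$. Then every $(m,q)$-learner has success probability $o(1)$ on some monotone target in $\mathrm{Rel}(r,n)$.*

*Proof.* Since $L\ge2\varepsilon$, Theorem 3 covers $\varepsilon\le1/6$. So let $\varepsilon>1/6$. Then $\gamma<2/3$ and $q=o(r\Lambda)$. Take $m$ as large as allowed. For a large absolute constant $C_1$, put
$$k=\lceil C_1L\rceil,\qquad K=\lceil2^k\ln2\rceil,\qquad b=\lfloor r/(4w)\rfloor,$$
and let $s$ be the largest multiple of $k$ not exceeding $3r/4$. In Definition 3, let each score be twice a random $k$-term. Then $P(0\mid\kappa,y)$ is $(1-Y(y))^\kappa$ for $\kappa\le2K$, and 0 otherwise.

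By (1) we have $k=O(\ln r)$, $\ln m=o(\sqrt r)$ and $m\ge r$. Moreover $k^2/s$, $w/b$ and $1/m$ are all $o(\gamma^2)$. Since $k=O(L)$, Lemma 11 applies when $c$ is small, and the construction is hiding. By Lemma 8, $|J_V|\le s/2$ with probability $1-o(1)$.

Fix $J$ with $|J|\le s/2$. Let $A,A'$ be uniform instances that agree on the address variables and on the $X_i$ with $i\in J$, and are independent elsewhere. By the Cauchy–Schwarz inequality,
$$\mathrm E[\alpha(J)]^2\le\mathrm E[F(A)F(A')].$$

Write $y=y(A)$, $y'=y(A')$ and $G=P(0\mid\kappa,y)$. Over the scores, the events $f(A)=0$ and $f(A')=0$ have covariance 0 if $\kappa>2K$. Otherwise their covariance is
$$\big(1-Y(y)-Y(y')+Y(y\wedge y')\big)^\kappa-\big((1-Y(y))(1-Y(y'))\big)^\kappa\le2K\,Y(y\wedge y').$$
If $J$ holds a fraction $\beta_l$ of group $l$, then the inequality of arithmetic and geometric means gives
$$\mathrm E[Y(y\wedge y')]=\prod_l\frac{1+\beta_l}4\le(3/8)^k .$$
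Since $K\le2^k$, it follows that
$$\mathrm E[F(A)F(A')]\le\mathrm E(1-2G)^2+8(3/4)^k .$$

For $\kappa\le2K$, compare $G$ first with $(1-2^{-k})^\kappa$ and then with $(1-2^{-k})^K=1/2+O(2^{-k})$. This gives
$$|G-1/2|\le2\,|2^kY(y)-1|+|\kappa/K-1|+O(2^{-k}).$$
The same bound is trivial for $\kappa>2K$. By (5) and Lemma 5,
$$\mathrm E[\alpha(J)]^2\le O\big((3/4)^k\big)+O(k^2/s+w/b),$$
with absolute implied constants. As $\gamma<2/3$, the first term is at most $\gamma^2/4$ when $C_1$ is large. Hence $\mathrm E[\alpha(J)]\le(1/2+o(1))\gamma$. By Lemma 6, with probability $1-o(1)$ all such $J$ have $\alpha(J)<\gamma$. So the average success probability is $o(1)$. ∎

When $\gamma$ is very small, the address variables alone may form a dominator. For this range we drop the address and hide every relevant variable. We also forbid queries, since one binary search finds a relevant variable.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $r\to\infty$, $r^6\le n\le2^r$ and $m\le cr^2\ln n/\ln^2r$. For every $(m,0)$-learner there is an exactly balanced monotone target in $\mathrm{Rel}(r,n)$ on which the output contains a relevant variable with probability $o(1)$.*

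*Proof.* Put $k=\lceil7\log_2r\rceil$, and let $s$ be the largest multiple of $k$ not exceeding $r$. Choose the blocks and the $X_i$ as before. Note that $m\le r^3$ and $N\ge r^5$.

By (5), $2^kY\to1$ in probability. So by continuity some real $K\le2^k$ has $\mathrm E[e^{-KY}]=1/2$. Let $g$ be the disjunction of a list of independent random $k$-terms, whose length is Poisson with mean $K$. Then $\mathrm{Prob}\{g(y)=0\}=e^{-KY(y)}$.

The events $g(y)=0$ and $g(y')=0$ have covariance at most $1-e^{-KY(y\wedge y')}\le KY(y\wedge y')$. Hence the fraction of zeros of $g$ has mean $1/2$ and variance at most $K4^{-k}\le r^{-7}$.

Make $g$ exactly balanced by repeatedly switching a maximal zero to one, or a minimal one to zero. The result $g'$ is monotone, and the target is $f(A)=g'(y(A))$. The functions $g$ and $g'$ give the same labels to the sample, except with probability at most $mr^{-7/2}=o(1)$.

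In the ideal experiment, each example is labelled by its own independent list. In both experiments, delete from the lists all terms that two examples satisfy. This changes a label with probability at most $m^2K4^{-k}\le1/r$. After the deletion the labels have the same joint law in both experiments, because disjoint classes of terms occur independently in a Poisson list. So it suffices to work in the ideal experiment.

For small $c$, Lemma 11 applies. So does Lemma 7, whose proof is valid for any law $P$, and we use it with $U=V$. The probability that $V$ contains some $X_i$ is at most
$$r\big(N^{-1/4}+m\,e^{-\Omega(s/k)}+rN^{-1/2}\big)=o(1).\qquad∎$$

**Corollary 2.** *Let $r\to\infty$, $r^6\le n\le2^r$, $\varepsilon<1/2$ and $\ln(1/\varepsilon)=o(\sqrt r)$. The least $m$ for which some $(m,0)$-learner succeeds with probability at least $2/3$ on every monotone target in $\mathrm{Rel}(r,n)$ is*
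$$\Theta\left(\frac{r^2\ln n}{\min\{L,\ln r\}^2}\right).$$

*Proof.* Theorem 2(b) gives the upper bound. If $\gamma\ge r^{-1/4}$, then (1) holds and Theorem 4 gives the lower bound. Otherwise $\min\{L,\ln r\}=\Theta(\ln r)$. Then Theorem 5 gives it, because a set with no relevant variable of a balanced target has advantage 0. ∎

We have not determined the leading constant for $\varepsilon>1/6$. The formula $r^2\Lambda/(2\varepsilon^2)$ cannot hold all the way to $1/2$, since Theorem 2(b) beats it once $\gamma$ is below a small absolute constant.
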